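# Committing to the Training Schedule Does Not Secure Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

A model provider can support an unlearning claim with a proof of retraining, which a verifier reproduces step by step. The attacks of Zhang et al. (2024) on such proofs choose new batches after the deletion request arrives. The obvious repair is to commit to the schedule during the original training and to accept only its exact replay with the deleted examples skipped. We show that this repair can fail completely: *one schedule can prescribe the outcome of every future request*. For weight-normalized networks with one hidden layer of any width, any assignment of models to requests is realized exactly by a single schedule, provided that each request leaves data that is not linearly separable. This condition cannot be dropped. For normalized linear classifiers, a schedule of polynomial length and constant learning rate handles exponentially many requests. Its replay can return the original model after every deletion, or even a deleted example itself.

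## 1. Introduction

Data owners who ask to be removed from a trained model need evidence that the removal took place. In reproducing verification, this evidence is a Proof of Retraining (PoRT): a list of updates that avoid the deleted data and can be recomputed within a tolerance $\varepsilon$.

Zhang et al. (2024) give two attacks on this check. The first has zero verification error, but guarantees only approximate stationarity for the full-data loss. The second nearly preserves the original model, but needs $\varepsilon>0$. Both replace deleted examples by retained ones chosen with knowledge of the request.

A verifier can remove that freedom. The provider commits to its Proof of Training (PoT) before any request is made, and the PoRT must follow the same schedule with the deleted examples skipped. Each request then has exactly one acceptable proof. This leads to our question:

> *If the provider has no choices left when a request arrives, how much can it still control the retrained model?*

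Steering one run is not enough, because the same schedule must serve many runs that lack different examples. Gradient steps cannot be taken backward, and any example used to correct an error may itself be deleted. We show that the provider can nevertheless have complete control, without adding or altering any data. Our contributions are the following.

- We give a general condition under which the ability to steer each retraining run separately implies the ability to steer all of them with one schedule.
- We verify this condition for weight-normalized networks of any width. The attack has zero verification error, hits its targets exactly, and needs no knowledge of the request.
- For normalized linear classifiers, we construct a schedule of polynomial length that tolerates every deletion of up to a fixed fraction of the data. Its main ingredient undoes a gradient step using only forward steps, whichever examples are missing.

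## 2. Related Works

### 2.1 Verification for Machine Unlearning

**Forging.** Thudi et al. (2022) introduced forged training logs, and Zhang et al. (2024), the closest work to ours, developed them into the attacks above. Baluta et al. (2023) give conditions under which a step cannot be forged exactly. Dixit et al. (2025) and Hui et al. (2026) bound the volume of data that can forge one or several steps. All of these concern substitutions in an existing log. Our provider makes no substitutions.

**Replay.** The rule we attack is the batch-size-one case of trace-preserving deletion (Abdullah X, 2025). Similar replays define the counterfactuals of trajectory-based data attribution (Hara et al., 2019). Di et al. (2023) craft poisoned data that takes effect after one planned deletion, whereas we use the given data and cover many deletions. We do not attack protocols that take the choice of order away from the provider, such as that of Choi et al. (2023).

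### 2.2 Data Order and Control

Selecting or ordering examples can steer a single run (Liu et al., 2017; Shumailov et al., 2021). Lie brackets have been used to study order effects and invariant sets of training (Sweeney, 2026; Zhao et al., 2025), and to control many systems with one input (Agrachev et al., 2016). Our Lemma A.1 is in the spirit of semigroup arguments on flag manifolds (San Martin and Tonelli, 1995).

We borrow three further ideas. Commutators that vanish when any letter is erased come from picture-hanging puzzles (Demaine et al., 2014). Computing with commutators is due to Barrington (1989), with a version for rotations in Ambainis et al. (2006). Cancelling unknown errors by group averaging comes from quantum control and compilation (Viola and Knill, 2003; Bouland and Giurgica-Tiron, 2021).

## 3. Threat Model

The dataset and initialization are given. The provider commits to a schedule, a request arrives, and the verifier replays the schedule without the requested examples.

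**Adversary's Goal.** The provider fixes a family $\mathcal F$ of requests and a target model $F(S)$ for each $S\in\mathcal F$. Replay after $S$ should return $F(S)$. The empty request represents the original training.

**Adversary's Knowledge.** The provider knows the data, model and initialization. It does not know which request will be made.

We use plain SGD with batch size one, no weight decay, and exact arithmetic.

## 4. Methodology

### 4.1 Preliminary

**Notation.** The examples are $(x_i,y_i)$ for $i\in[n]$, with $x_i\in\mathbb R^p\setminus\{0\}$, $p\ge2$ and $y_i=\pm1$. Put $a_i=y_ix_i$. A request is a set $S\subseteq[n]$, and $\lambda_i=\lambda_i(S)=\mathbf 1[i\notin S]$.

The weights are $w=(v_1,\dots,v_h)$ with $v_j\in\mathbb R^p\setminus\{0\}$. As in weight normalization (Salimans and Kingma, 2016) with fixed gains, predictions depend only on the directions $u_j=v_j/\|v_j\|$. A *model* is thus a point $u\in\mathcal M=(\mathbb S^{p-1})^h$. Example $i$ has a real-analytic loss $l_i(u)$.

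**Definition 4.1.** A *schedule* is a sequence $\omega=(i_t,\gamma^{(t)})_{t\le T}$ of indices and positive learning rates. Its *replay* after $S$ is
$$w^{(t)}=w^{(t-1)}-\gamma^{(t)}\lambda_{i_t}(S)\,\nabla_w l_{i_t}(w^{(t-1)}).$$
We write $W_\omega(S)\in\mathcal M$ for the final model.

The executed steps form a valid PoRT with $\varepsilon=0$ in the sense of Zhang et al. (2024).

**Gradient flows.** The gradient with respect to $v_j$ is orthogonal to $v_j$. Hence SGD never decreases $\|v_j\|$, and gradient flow preserves it. The flow of example $i$ on $\mathcal M$ has the vector field
$$X_i(u)_j=-\|v_j^{(0)}\|^{-2}\operatorname{grad}_{u_j}l_i(u).$$
A family of vector fields is *controllable* if any point can be taken to any other by finitely many forward flows. A *global source* of a field is a zero with invertible derivative to which a dense set of points converges in backward time.

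### 4.2 First Adversarial Method (Exact Steering)

Controllability of the retained fields describes what a provider can do after seeing the request. Our first result transfers this power to a provider that must commit beforehand.

**Proposition 4.2.** *Suppose that every $X_i$ has a global source, and that $\{X_i:i\notin S\}$ is controllable for each $S\in\mathcal F$. For every $F:\mathcal F\to\mathcal M$ and every sufficiently small $\gamma>0$, there is a schedule whose learning rates are all $\gamma+O(\gamma^2)$ and which satisfies*
$$W_\omega(S)=F(S)\qquad\text{for all }S\in\mathcal F.$$
*With the same order and the constant rate $\gamma$, all errors are $O(\gamma)$. The implied constants do not depend on $\gamma$.*

Commutators give a small amount of control over one run while the outcomes of the others stay fixed. A source expands this small set of choices until it is nearly dense in $\mathcal M$. Compactness provides a limit in which that run has every choice available. Further flows map $\mathcal M$ onto itself, so the other runs can then be steered without losing these choices.

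The same argument, applied to neurons, verifies the hypotheses for the networks
$$f_u(x)=\sum_{j=1}^h\beta_j\,\sigma(\langle u_j,x\rangle),\qquad l_i(u)=\ell(y_if_u(x_i)).\tag{1}$$
Here the $\beta_j\ne0$ are fixed, and $\sigma,\ell$ are analytic with $\sigma'>0>\ell'$. Tanh and softplus networks with logistic loss are examples.

Call the retained data *separable* if some $\theta\neq0$ has $\langle\theta,a_i\rangle\ge0$ for all $i\notin S$. Let $\mathcal F^*$ consist of all requests that leave non-separable data.

**Proposition 4.3.** *Consider (1) with any width $h$.*

1. *For almost every initialization, the conclusion of Proposition 4.2 holds for every $F:\mathcal F^*\to\mathcal M$.*
2. *Let $S\notin\mathcal F^*$. With probability at least $1-2^{-h}$ over a standard Gaussian initialization, some nonempty open set of models is missed by $W_\omega(S)$ for all schedules with sufficiently small learning rates.*

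If every linear classifier has negative margin on more than $k$ examples, then $\mathcal F^*$ contains all requests of size at most $k$. A constant $F$ makes every such deletion return exactly the original model. Another choice makes deleting example $i$ write $x_i/\|x_i\|$ into the first neuron. Replay-based leave-one-out effects can likewise be prescribed independently of one another and of the trained model.

### 4.3 Second Adversarial Method (Compiling)

The first method gives no bound on the length of the schedule. The second gives a polynomial bound for a simpler model. Take $h=1$, $p\ge3$, $\|x_i\|=\|v_1^{(0)}\|=1$, and the hinge loss
$$l_i(u)=\max\{0,1-y_i\langle u,x_i\rangle\}=1-\langle u,a_i\rangle.\tag{2}$$
We measure non-separability by the smallest perceptron loss,
$$\kappa=\min_{\|\theta\|=1}\frac1n\sum_i\max\{0,-\langle\theta,a_i\rangle\}.$$

**Proposition 4.4.** *There are absolute constants $c,C>0$ such that the following holds for (2) whenever $1\le k\le c\kappa n/p^6$. Let*
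$$F(S)=O_1^{b_1(S)}\cdots O_q^{b_q(S)}u^{(0)},$$
*where each $O_r$ is a rotation in a two-dimensional plane, and each $b_r$ is a Boolean formula in $\lambda_1,\dots,\lambda_n$ of fan-in two and depth at most $\Delta$. For every $\delta\in(0,1)$, there is a schedule with a constant learning rate $\gamma$ such that*
$$T,\ 1/\gamma\le(nq2^\Delta/\delta)^C,\qquad \max_{|S|\le k}\|W_\omega(S)-F(S)\|\le\delta.$$

**Corollary 4.5.** *Under these assumptions, fix any model $u^*$. Each of the following is achieved within $\delta$, for all $|S|\le k$, by a schedule of length $(n/\delta)^{O(1)}$.*

1. *Replay always returns $u^*$.*
2. *The original training returns $u^*$, while every nonempty request returns the deleted input $x_{\min S}$.*

Indeed, a planar rotation takes $u^{(0)}$ to any unit vector. The events $S=\emptyset$ and $\min S=i$ are disjoint and have formulas of depth $O(\log n)$. For fixed $p$ and $\kappa$, each of these schedules serves $2^{\Omega(n)}$ requests.

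The construction starts with operations spread over many examples, which no allowed request changes by much. Their errors are unknown when the schedule is written, but stay the same throughout a replay. We use this to cancel the errors recursively and obtain accurate inverse steps. Commutators then test which examples are present and apply the required rotations. All proofs are in Appendix A.

## 5. Conclusion

A retraining run can be exactly reproducible, free of deleted examples, and fully determined by an earlier commitment, yet still return a model of the provider's choice. The schedule itself carries the deleted information.

Our results are theoretical. The polynomial in Proposition 4.4 is large, and our schedules are not designed to look random. Polynomial bounds for (1), and extensions to deep networks, remain open.

## Impact Statement

A dishonest provider could in principle use these constructions to retain personal data. They also identify a requirement for verification: the protocol must control how the schedule is chosen. Appendix B discusses this.

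## A. Proof

### A.1 Tools from Control Theory

Manifolds here are compact, connected and analytic, and vector fields are analytic. A family is *bracket generating* if the Lie algebra it generates spans every tangent space. We use two standard facts (Agrachev and Sachkov, 2004, Chapters 5 and 8).

**(F1)** A controllable analytic family is bracket generating, by the Hermann–Nagano theorem.

**(F2)** For a bracket-generating family in dimension $d$ and any starting point, some composition of $d$ forward flows has rank $d$, as a function of its durations, at some positive durations. This is Krener's construction. In particular, reachable sets have interior. Applying this to the reversed fields at a target shows that a dense reachable set is the whole manifold.

We also need the following observation.

**(F3)** If $\mathfrak i$ is an ideal in a Lie algebra of fields containing $X$, then $\dim\mathfrak i(u)$ is constant along the flow of $X$.

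To see this, take $Y\in\mathfrak i$. The analytic curve $t\mapsto D(e^{-tX})Y(e^{tX}u)$ has derivatives $\operatorname{ad}_X^rY(u)\in\mathfrak i(u)$ at zero, so it stays in $\mathfrak i(u)$. This gives one inequality of dimensions, and reversing time gives the other.

**Lemma A.1.** *Let $(Y_i)$ and $(Y_i')$ be controllable on $M$ and $M'$, respectively. Suppose that the fields $(Y_i,Y_i')$ are bracket generating on $M\times M'$, and that some $Y_{i_0}$ has a global source $z$. Then the product family is controllable.*

*Proof.* Let $\mathcal A$ be the set reachable from a given point. By (F2), it contains $U\times\{u'\}$ with $U$ open and nonempty. Flows act separately on the two factors. After steering one point of $U$ to $z$, we may therefore assume $z\in U$.

By compactness, there are $t_r\to\infty$ such that $u'_r=e^{t_rY'_{i_0}}u'$ converges to some $u'_\infty$. If $u$ tends to $z$ in backward time, then $e^{-t_rY_{i_0}}u\in U$ for large $r$, and so $(u,u'_r)\in\mathcal A$. Such points $u$ are dense. Hence
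$$M\times\{u'_\infty\}\subseteq\overline{\mathcal A}.$$
Forward flows map $\overline{\mathcal A}$ into itself. By controllability on $M'$, they carry this fiber onto every other fiber. Thus $\mathcal A$ is dense, and (F2) finishes the proof. ∎

### A.2 Proof of Proposition 4.2

On $\mathcal M^{\mathcal F}$, consider the joint fields $\widehat X_i=(\lambda_i(S)X_i)_{S\in\mathcal F}$.

**Step 1: The joint fields are bracket generating.** Let $\mathfrak f$ be the free Lie algebra on letters $e_1,\dots,e_n$, and let $\pi_S$ be the homomorphism sending $e_i$ to $\lambda_i(S)X_i$. For $B\subseteq[n]$, let $\mathfrak i_B$ be the intersection, over $i\in B$, of the ideals generated by $e_i$. Put $\mathfrak i_\emptyset=\mathfrak f$.

We claim that $\pi_S(\mathfrak i_B)$ spans every tangent space whenever $S\in\mathcal F$ and $B\cap S=\emptyset$. For $B=\emptyset$ this is (F1). Suppose it holds for $B$, and let $i\notin S$. We have $[e_i,\mathfrak i_B]\subseteq\mathfrak i_{B\cup\{i\}}$. At the source $z$ of $X_i$,
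$$[X_i,Y](z)=-DX_i(z)Y(z).\tag{3}$$
Since $DX_i(z)$ is invertible, the ideal $\pi_S(\mathfrak i_{B\cup\{i\}})$ spans at $z$. By controllability and (F3), it spans everywhere. This proves the claim.

Now take $B=[n]\setminus S$. Then $\pi_{S'}(\mathfrak i_B)=0$ unless $S'\subseteq S$. The joint Lie algebra therefore supplies every tangent vector in factor $S$, up to components in factors $S'\subsetneq S$. Induction on $|S|$ shows that it spans all factors.

**Step 2: The joint fields are controllable.** Step 1 applies to every subfamily of $\mathcal F$. Add the requests one at a time and apply Lemma A.1, taking the new factor as $M$. Any example retained in that factor supplies a global source.

**Step 3: Discretization.** Let $d=\dim\mathcal M^{\mathcal F}$. Start all factors at $u^{(0)}$, apply the $d$ flows from (F2), and append flows leading to $F$. With the appended durations fixed, the endpoint map $\Phi$ of the first $d$ durations is a local diffeomorphism at a positive vector $t^*$, and $\Phi(t^*)=F$.

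Give each flow, including the appended ones, $N_r=\lceil t_r^*/\gamma\rceil$ SGD steps, where $t_r^*>0$ is its nominal duration. For actual duration $t_r$, use the rate $t_r/N_r$. The resulting replay map $\Phi_\gamma$ is continuous. The error bound for Euler's method, applied to $w$, gives $\Phi_\gamma=\Phi+O(\gamma)$ uniformly near $t^*$. Hence
$$t\longmapsto t^*+t-\Phi^{-1}(\Phi_\gamma(t))$$
maps a fixed small closed ball around $t^*$ into a concentric ball of radius $O(\gamma)$. Brouwer's theorem gives a fixed point, at which $\Phi_\gamma(t)=F$ and $t_r/N_r=\gamma+O(\gamma^2)$.

Using the constant rate $\gamma$ changes every duration by $O(\gamma)$, and hence changes the endpoint by $O(\gamma)$. ∎

### A.3 Proof of Proposition 4.3

Write $\operatorname{pr}_ua=a-\langle u,a\rangle u$ and $\rho_j=\beta_j/\|v_j^{(0)}\|^2$. Then $X_i=\psi_iV_i$, where
$$\psi_i=-\ell'(y_if_u(x_i))>0,\qquad V_i(u)_j=\rho_j\sigma'(\langle u_j,x_i\rangle)\operatorname{pr}_{u_j}a_i.$$
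The fields $X_i$ and $V_i$ have the same oriented trajectories, and $V_i$ acts separately on each neuron.

**Sources.** Under $V_i$, neuron $j$ moves along meridians from $-\operatorname{sign}(\rho_j)a_i/\|a_i\|$ to the opposite pole. Every trajectory converges to a zero $z=(s_ja_i/\|a_i\|)_j$ with $s_j=\pm1$. On factor $j$, the derivative $DV_i(z)$ is the nonzero scalar
$$-\rho_js_j\|a_i\|\,\sigma'(s_jy_i\|x_i\|).\tag{4}$$
The tuple of repelling poles is therefore a global source of both $V_i$ and $X_i$. At each zero, the scalars (4) are distinct across neurons unless some ratio $\rho_j/\rho_{j'}$ belongs to a fixed finite set. We exclude this null set of initializations.

**One neuron.** Fix $S\in\mathcal F^*$. By non-separability, the retained $a_i$ positively span $\mathbb R^p$. Their fields thus positively span each tangent space of one neuron's sphere.

In coordinates centered at any point, write each signed coordinate vector as a nonnegative combination of the field values there. This assigns to each small vector $\xi$ nonnegative durations, continuous in $\xi$, whose flows end at $\xi+O(\|\xi\|^2)$. By Brouwer's theorem, a neighborhood of the point is reachable. The same holds for the reversed fields. Classes of mutual reachability are therefore open, and connectedness gives controllability.

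**All neurons.** Consider any subset of the neurons. Let $\mathfrak g$ be the Lie algebra generated on their product by the retained $V_i$, and fix one retained $i$. At any zero $z$ of $V_i$, identity (3) shows that $\mathfrak g(z)$ is invariant under $DV_i(z)$. The scalars (4) are distinct, so $\mathfrak g(z)$ contains its projection onto each factor. Each projection is the whole factor, by the previous paragraph.

Thus $\mathfrak g$ has full rank near every zero of $V_i$. Every trajectory approaches a zero, so (F3) gives full rank everywhere. Adding neurons one at a time with Lemma A.1 proves controllability of the retained $V_i$, and hence of the retained $X_i$. Proposition 4.2 now gives part 1.

**Separable data.** Let $\theta$ separate the retained data. With probability $1-2^{-h}$, some $j$ satisfies $\beta_j\langle\theta,v_j^{(0)}\rangle>0$. A retained step has the form
$$v_j\longmapsto(1-\tau\langle u_j,a_i\rangle)v_j+\tau\|v_j\|a_i,$$
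where $\tau$ has the sign of $\beta_j$. Since $\mathcal M$ is compact and the norms never decrease, $|\tau|=O(\gamma^{(t)})$ uniformly over all schedules. Small learning rates therefore preserve $\beta_j\langle\theta,v_j\rangle>0$. The open set $\{u:\beta_j\langle\theta,u_j\rangle<0\}$ is never reached. ∎

### A.4 Proof of Proposition 4.4

All estimates are uniform over $|S|\le k$, and all implied constants are absolute. Matrix norms are operator norms. We take $c\le1$, so that $p$ and $1/\kappa$ are at most $n$.

**Programs.** For $z\in\mathbb R^p$ and $\mu\in\mathbb R^n$, put
$$A(z)=\begin{pmatrix}0&z^\top\\ z&0\end{pmatrix},\qquad A_\mu=A\Big(\sum_i\lambda_i\mu_ia_i\Big).$$
The matrices $e^{A(z)}$ belong to the connected Lorentz group $SO_0(1,p)$. Its elements satisfy $g^\top\Sigma g=\Sigma$ for $\Sigma=\operatorname{diag}(1,-I_p)$, and hence $\|g^{-1}\|=\|g\|$. We identify a rotation $O$ with $\operatorname{diag}(1,O)$.

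This group acts on the sphere by $g\cdot u=z/t$, where $g(1,u)=(t,z)$. The generator $A(a)$ acts as $u\mapsto\operatorname{pr}_ua$, so $A(a_i)$ generates the gradient flow of (2). Invariance of the Lorentz form gives
$$\|g\cdot u-g\cdot u'\|^2=\|u-u'\|^2/(tt').$$
Since $t,t'\ge1/\|g\|$, the action of $g$ is $\|g\|$-Lipschitz.

A *program* is a formal product of segments $e^{A_\mu}$ with $\mu\ge0$ independent of $S$. Its value depends on $S$. Its *cost* is the sum of $1+\|\mu\|_1$ over the segments. Its *height* is the largest norm, over all allowed $S$, of a left partial product, where the last segment may be cut short.

**Step 1: Approximate sign changes.** A *half-turn* $J_\Pi$ is the rotation by $\pi$ in a plane $\Pi$. The matrices $e^{A(z)}$ with $z\in\Pi$ generate a copy of $SO_0(1,2)$, which contains $J_\Pi$. Fix one factorization and transport it to all planes. Every half-turn is then a product of $O(1)$ matrices $e^{A(z)}$ with $\|z\|=O(1)$.

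The convex set $\{\sum_i\mu_ia_i:0\le\mu_i\le1/n\}$ has support function $\frac1n\sum_i\max\{0,\langle\theta,a_i\rangle\}$. It therefore contains the ball of radius $\kappa$. Each $z$ above has a representation with $0\le\mu_i\le O(1/(\kappa n))$, and deletion changes the represented vector by $O(k/(\kappa n))$. So every half-turn has a program with this error, cost $O(1/\kappa)$, and height $O(1)$.

Choose $m=2^s$ with $2p\le m<4p$. There are distinct vectors $\xi_0=0,\xi_1,\dots,\xi_p\in\mathbb F_2^s$ with sum zero. To obtain them, take $p-2$ distinct nonzero vectors in a hyperplane, exchanging one if necessary to make their sum nonzero. Add a vector outside the hyperplane, and then the sum of all those chosen.

For $\alpha\in\mathbb F_2^s$, put $D_\alpha=\operatorname{diag}\big((-1)^{\langle\xi_r,\alpha\rangle}\big)_{r=0}^p$. Orthogonality of characters gives
$$\sum_\alpha D_\alpha ED_\alpha=m\operatorname{diag}(E)\qquad\text{for every matrix }E.\tag{5}$$
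Each $D_\alpha$ has first entry $1$ and an even number of negative entries, so it is a product of at most $p/2$ half-turns.

Set $\eta=c'm^{-5}$ for a small absolute constant $c'$. If $c$ is small enough, every $\alpha\ne0$ has a program $G_\alpha$ of cost $O(p/\kappa)$ and height $O(1)$ with
$$\|G_\alpha-D_\alpha\|=O\big(pk/(\kappa n)\big)\le\eta.$$

**Step 2: Undoing a step.**

**Lemma A.2.** *Let $\mu\ge0$, $\|\mu\|_1\le\eta/2$ and $\zeta\in(0,1)$. Some program of cost and height $(n/\zeta)^{O(1)}$ is within $\zeta$ of $e^{-A_\mu}$ for every $|S|\le k$.*

*Proof.* Put $G_0=e^{A_\mu}$, so that $\|G_0-D_0\|\le\eta$. We improve approximate inverses $H_\alpha$ of all the $G_\alpha$ together, starting from $H_\alpha=G_\alpha$. One round is as follows.

1. Form $Q=\prod_\alpha G_\alpha H_\alpha$.
2. Form $P_0=G_0H_0$, and $P_\alpha=G_\alpha QH_\alpha$ for $\alpha\ne0$.
3. For each $\alpha$, concatenate all $m$ programs $P_{\alpha'}$ with $P_\alpha$ on the left. Remove the leading $G_\alpha$, and call the remainder the new $H_\alpha$.

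Only forward segments occur, and the construction does not refer to $S$.

Before a round, write $G_\alpha H_\alpha=I+E_\alpha$ and $E=\sum_\alpha E_\alpha$. Suppose that $\|E_\alpha\|\le\epsilon\le3\eta$ for all $\alpha$. This holds initially with $\epsilon=3\eta$, because $D_\alpha^2=I$. We have $Q=I+E+O(m^2\epsilon^2)$. For $\alpha\ne0$, it follows that
$$P_\alpha=G_\alpha QG_\alpha^{-1}(I+E_\alpha)=I+E_\alpha+D_\alpha ED_\alpha+O(m^2\eta\epsilon).$$
Every $P_\alpha-I$ is $O(m\epsilon)$. The terms $E_\alpha$ add up to $E=D_0ED_0$. By (5), the product of all the $P_\alpha$, in any order, is therefore
$$I+m\operatorname{diag}(E)+O(m^4\eta\epsilon).$$
Since $I+E_\alpha$ is a Lorentz matrix,
$$E_\alpha^\top\Sigma+\Sigma E_\alpha+E_\alpha^\top\Sigma E_\alpha=0.$$
The diagonal entries of $E_\alpha$ are thus at most $\epsilon^2/2$ in absolute value, and $m\operatorname{diag}(E)=O(m^2\epsilon^2)$. The new error is $O(m^4\eta\epsilon)$, which is at most $\epsilon/m$ for small $c'$.

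Each new program consists of at most $2m^2$ old programs, each of norm $1+O(\eta)$. A round therefore multiplies the largest cost by at most $2m^2\le m^3$, and the largest height by at most $(1+O(\eta))^{2m^2}\le2$. After $\lceil\log_m(1/\zeta)\rceil$ rounds, $H_0=G_0^{-1}(I+E_0)$ has the required properties. ∎

**Step 3: Rotation gates.** Put $\Lambda=16p/\kappa$. For signed vectors $\mu,\nu$ of $\ell_1$ norm at most $\Lambda$, define the *gate*
$$R_{\mu,\nu}=\exp[A_\mu,A_\nu].$$
We have $[A(z),A(z')]=\operatorname{diag}(0,zz'^\top-z'z^\top)$. Every gate is therefore a rotation for every $S$, and its inverse is the gate $R_{\nu,\mu}$. If the two represented vectors are $\varphi e$ and $e'$, with $e,e'$ orthonormal, the gate rotates their plane by $\varphi$.

To implement a gate, split $\mu=\mu^+-\mu^-$ into its positive and negative parts. For an integer $N\ge\max\{2\Lambda/\eta,\Lambda^3\}$, put $U=e^{A_{\mu^+}/N}e^{-A_{\mu^-}/N}$, and define $V$ from $\nu$ in the same way. Taylor expansion gives
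$$UVU^{-1}V^{-1}=\exp\big([A_\mu,A_\nu]/N^2\big)+O(\Lambda^3/N^3).$$
Replace the four negative exponentials using Lemma A.2 with $\zeta=N^{-3}$, and repeat the result $N^2$ times. The main term is orthogonal, so the total error is $O(\Lambda^3/N)$, and products of complete repetitions have norm $O(1)$.

Consequently, any product of $L$ gates is approximated within $\zeta$ by a program of cost and height $(nL/\zeta)^{O(1)}$. It suffices to approximate each gate within a small constant multiple of $\zeta/L$.

**Step 4: Computing with gates.** All identities in this step are exact.

First we select disjoint blocks $B_0,\dots,B_k$ of $p$ examples each. They use at most $\kappa n/2$ examples in total. At every stage, the support function of Step 1, restricted to the unused examples, is thus at least $\kappa/2$ on unit vectors. So every unit vector is a combination of unused examples with coefficients of $\ell_1$ norm at most $2/\kappa$.

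Take as the next block a basis of unused examples whose absolute determinant cannot be doubled by one exchange, as in Awerbuch and Kleinberg (2008). By Cramer's rule, every unused example has coordinates of absolute value at most $2$ in this basis. Every unit vector then has coordinates of $\ell_1$ norm at most $4p/\kappa$.

Call a set *intact* if it is disjoint from $S$. For any block and any planar rotation, some gate equals that rotation whenever the block is intact. At least one block is always intact.

Say that a Boolean function $b(S)$ has *size* at most $L$ if, for each plane $\Pi$, some product of at most $L$ gates equals $J_\Pi^{b(S)}$ for all $|S|\le k$. For each $\Pi$, there are planes $\Pi_1,\Pi_2$ with
$$J_{\Pi_1}J_{\Pi_2}J_{\Pi_1}^{-1}J_{\Pi_2}^{-1}=J_\Pi.\tag{6}$$
Indeed, in a three-dimensional space containing $\Pi$, take the half-turns about two axes in $\Pi$ at angle $\pi/4$. Their product rotates $\Pi$ by $\pi/2$.

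If $b,b'$ have size at most $L$, then (6) gives size at most $4L$ for $b\wedge b'$. Concatenation gives size at most $2L$ for $b\oplus b'$. Hence $b\vee b'=b\oplus b'\oplus(b\wedge b')$ has size at most $6L$.

Next let $B$ be a block, possibly with one extra example, and let $\chi_B$ indicate that $B$ is intact. For $i\in B$, take the gate whose first coefficient vector has the single nonzero entry $\mu_i=\pi$, and whose second represents on the block a unit vector orthogonal to $a_i$. This gate is $I$ if $i\in S$, and is a half-turn if $B$ is intact. Two planar rotations carry any plane to any other. Conjugating by two block gates therefore gives, for any prescribed $\Pi$, a product that is $I$ if $i\in S$ and is $J_\Pi$ if $B$ is intact.

Combine these products by commutators along a balanced binary tree with one leaf for each $i\in B$, choosing the planes by (6). If any leaf is deleted, every commutator above it is $I$. If none is deleted, the root is the prescribed half-turn. Thus $\chi_B$ has size $O(p^2)$.

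For $|S|\le k$,
$$1=\bigvee_{j=0}^k\chi_{B_j},\qquad \lambda_i=\bigvee_{j=0}^k\chi_{B_j\cup\{i\}}.$$
Balanced trees give both functions size $n^{O(1)}$. Negation is $b\oplus1$, so every formula of depth $\Delta$ has size at most $6^\Delta n^{O(1)}$.

Finally, let $O$ be a planar rotation and let $b$ be such a formula. Choose a half-turn $J$ that reverses one direction of the plane of $O$ and fixes the orthogonal direction in that plane. This is possible since $p\ge3$. Conjugation by $J$ inverts the rotations of that plane.

Let $R_j$ be a gate equal to the half-angle rotation $O^{1/2}$ when $B_j$ is intact. Let $b^{(j)}$ indicate that $b=1$ and that $B_j$ is the first intact block. This is a formula of depth $\Delta+O(\log n)$. Then
$$\prod_{j=0}^kR_j\,J^{b^{(j)}}R_j^{-1}J^{b^{(j)}}=O^b,$$
because a factor is $I$ when $b^{(j)}=0$ and is $O$ when $b^{(j)}=1$. Hence $O_1^{b_1}\cdots O_q^{b_q}$ is a product of $q6^\Delta n^{O(1)}$ gates.

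**Step 5: From programs to SGD.** Steps 3 and 4 give a program that sends $u^{(0)}$ within $\delta/2$ of $F(S)$. Its cost $L$ and height $K$ are at most $(nq2^\Delta/\delta)^{O(1)}$.

Take an integer $N\ge L$ and set $\gamma=N^{-2}$. Execute the segments from right to left. Replace each $e^{A_\mu}$ by $N$ passes, each listing example $i$ exactly $\lfloor N\mu_i\rfloor$ times. The schedule has length $T\le LN^2$.

An SGD step increases $\|v_1\|^2$ by at most $\gamma^2$, so $1\le\|v_1\|^2\le1+L\gamma$ throughout. A retained step therefore changes $u$ by $\gamma\operatorname{pr}_ua_i+O(L\gamma^2)$. A pass has at most $LN$ steps and moves $u$ by $O(L/N)$. Thus it sends $u$ to
$$u+\frac1N\sum_i\lambda_i\mu_i\operatorname{pr}_ua_i+O\Big(\frac{L^2+n}{N^2}\Big).$$
The action of $e^{A_\mu/N}$ has the same expansion.

There are at most $LN$ passes. After each one, the remaining exact program is a left partial product, and so is $K$-Lipschitz. Telescoping bounds the total error by $O(KL(L^2+n)/N)$. This is at most $\delta/2$ for some $N\le(nq2^\Delta/\delta)^{O(1)}$. ∎

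## B. When Commitment Helps

The loss (2) equals $\frac12\|u-a_i\|^2$ on the sphere. For the same squared distance without normalization, no committed schedule can make all deletions arbitrarily harmless to a given nonzero model.

**Proposition B.1.** *Let the unit vectors $a_i$ have pairwise distances at least $r\in(0,1]$. Run replay on $\mathbb R^p$ with $l_i(w)=\frac12\|w-a_i\|^2$, $w^{(0)}=0$ and $\gamma^{(t)}\le1$, and let $W_\omega(S)$ be the last iterate. Every schedule satisfies*
$$\sum_{i=1}^n\|W_\omega(\emptyset)-W_\omega(\{i\})\|\ge\frac{r^2}2\|W_\omega(\emptyset)\|.$$

*Proof.* Mark each step $t$ independently with probability $\gamma^{(t)}$. Let $Z_S$ be the vector $a_{i_t}$ of the last marked step with $i_t\notin S$, or zero if there is none. Unrolling the updates gives $W_\omega(S)=\mathbb EZ_S$.

If the last marked step uses example $j$, then $Z_{\{i\}}=Z_\emptyset$ for all $i\ne j$. Hence
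$$\sum_i\langle Z_\emptyset-Z_{\{i\}},a_i\rangle=1-\langle Z_{\{j\}},a_j\rangle\ge r^2/2.$$
If no step is marked, the sum is zero. Some step is marked with probability at least $\|\mathbb EZ_\emptyset\|$. Taking expectations and applying Cauchy–Schwarz proves the claim. ∎

This guarantees only that some deletion changes the model. A stronger guarantee follows if the initialization, order, learning rates and stopping time are all chosen without access to the contents of the examples. For each fixed request, the distribution of the replayed model then does not depend on the deleted contents. Propositions 4.3 and 4.4 show that committing to these choices early does not give this guarantee.
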